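\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\vi}{\vec{\imath}}
\newcommand{\vj}{\vec{\jmath}}

\begin{document}

\title{A Short Proof of the Existence of Longitudinal Flight Equilibria for Symmetric Shapes under a Stall Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a planar thrust-propelled vehicle with continuous, steady lift and drag coefficients. Pucci proved that an equilibrium orientation exists along every differentiable reference velocity in three cases: a symmetric shape with axial thrust, a symmetric shape satisfying a stall condition, and a bisymmetric shape. We deduce the first two cases together from one linear identity among three values of the force normal to the thrust. Gravity and the reference acceleration cancel from this identity, which removes the case analysis of the original proof. Under the stall condition, the argument gives two equilibrium orientations where the original statement gives one. We also characterize the symmetric coefficients that admit an equilibrium for all thrust directions and reference velocities. Finally, for twice differentiable coefficients, we give a short proof of Pucci's local spherical equivalency theorem, which applies where the transformed force is nonzero.
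\end{abstract}

\section{Introduction}

A vehicle whose thrust has a fixed direction in the body can follow a prescribed velocity only by turning until the thrust balances the other forces. For a sphere, these forces do not depend on the orientation, and the required thrust direction is explicit. Vectored-thrust control builds on this fact~\cite{hua}. A wing, however, changes its lift and drag as it turns. The orientation must then solve a nonlinear equation, of a kind that also arises in inverse flight dynamics~\cite{franchi}, and this equation may have no solution~\cite[Lemma~1]{pucci16}.

Pucci showed that shape symmetry and stall rule out this failure~\cite[Theorems~1 and~2]{pucci16}. The substantial part of this result is the second theorem, which treats symmetric shapes with an arbitrary thrust direction. Its proof, which appears again in~\cite{pucci19}, is the only one known to us. It looks for two orientations at which the values of the normal force have a nonpositive \emph{product}. After setting aside three cases, it confines a normalized load to an interval and writes the product as a difference of squares. It then finds an angle, depending on the load, at which one square vanishes.

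We replace the product by a \emph{sum}, with positive weights chosen so that the load cancels. No normalization is needed, no angle has to be solved for, and none of the three cases needs separate treatment. The theorem on axial thrust follows from the same lines. The angles at which we evaluate the force, and the function that expresses the stall condition, already occur in~\cite{pucci16}. The principle that a continuous function on the circle with a vanishing positive average has two zeros is classical, and is the simplest case of the Sturm--Hurwitz theorem~\cite{hurwitz}. Our contribution is the identity that makes this kind of sign argument apply.

The remaining theorem of~\cite{pucci16} concerns the \emph{spherical equivalency}, a change of thrust variable developed in~\cite{pucci12,phms15}. We observe that the transformed force is the classical parametrization of a plane curve by its support function~\cite{llr}. This yields the theorem without differentiating the transformed coefficients. Thus all three theorems of~\cite{pucci16} are proved here, and no result of that paper is used. Its feedback laws are not revisited.

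Section~\ref{sec:background} sets up the model. Section~\ref{sec:existence} states the existence results, and Section~\ref{sec:local} treats the spherical equivalency. All proofs are collected in the Appendix.

\section{Background}
\label{sec:background}

The model and the terminology are those of~\cite{pucci16}.

\subsection{Notation}
\begin{itemize}
\item Angles belong to $\mathbb{S}^1=\mathbb{R}/2\pi\mathbb{Z}$.
\item $(\vi_0,\vj_0)$ is an inertial orthonormal basis, with $\vi_0$ along gravity. Rotating it by the orientation $\theta$ gives the body basis $(\vi,\vj)$. Hence $\partial_\theta\vi=\vj$ and $\partial_\theta\vj=-\vi$.
\item $\vec{x}^{\perp}$ is the vector $\vec{x}$ rotated by $\pi/2$.
\item $\vec{v}$ and $\vec{v}_w$ are the velocities of the vehicle and of the wind, and $\vec{v}_a:=\vec{v}-\vec{v}_w$.
\item $\gamma$ is the angle from $\vi_0$ to $\vec{v}_a$, with $\gamma:=0$ if $\vec{v}_a=0$.
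\end{itemize}

\subsection{Equations of motion}
The inputs are the thrust intensity $T\in\mathbb{R}$ and the angular velocity $\omega$. A vehicle of mass $m$ obeys
\[
m\dot{\vec{v}}=mg\vi_0+\vec{F}_a-T\vi,\qquad \dot\theta=\omega .
\]

\subsection{Aerodynamic forces}
Let $\delta$ be the constant angle between the zero-lift direction and the thrust. The angle of attack is $\alpha=\theta-\gamma+\pi-\delta$, and
\begin{equation}
\label{eq:Fa}
\vec{F}_a=k_a|\vec{v}_a|\left[c_L(\alpha)\vec{v}_a^{\perp}-c_D(\alpha)\vec{v}_a\right],
\end{equation}
where $k_a>0$ is a constant and $c_L,c_D$ are the lift and drag coefficients. Put $q:=k_a|\vec{v}_a|^2$. Since
\[
\vec{v}_a=|\vec{v}_a|\left[-\cos(\alpha+\delta)\vi+\sin(\alpha+\delta)\vj\,\right],
\]
the body components of the force are
\begin{subequations}
\label{eq:comp}
\begin{align}
\vec{F}_a\cdot\vi&=q\left[c_D\cos(\alpha+\delta)-c_L\sin(\alpha+\delta)\right],\\
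\vec{F}_a\cdot\vj&=-q\left[c_L\cos(\alpha+\delta)+c_D\sin(\alpha+\delta)\right].
\label{eq:compj}
\end{align}
\end{subequations}

The shape enters only through the coefficients. For a \emph{symmetric} shape, with the zero-lift direction along its axis, $c_D$ is even and $c_L$ is odd. For a \emph{bisymmetric} shape, both are also $\pi$-periodic.

\subsection{Problem statement and preliminary definitions}
Let $\vec{v}_r(t)$ be a differentiable reference velocity, and set $\vec{a}_r:=\dot{\vec{v}}_r$. We call $\vec{F}_{gr}:=mg\vi_0-m\vec{a}_r$ the \emph{load}, and put $\vec{F}:=\vec{F}_{gr}+\vec{F}_a$. The error $\vec{e}_v:=\vec{v}-\vec{v}_r$ satisfies
\begin{equation}
\label{eq:error}
m\dot{\vec{e}}_v=\vec{F}-T\vi,\qquad \dot\theta=\omega .
\end{equation}
The thrust can cancel $\vec{F}$ exactly when the \emph{normal force} $f:=\vec{F}\cdot\vj$ is zero.

\begin{definition}
An \emph{equilibrium orientation} at time $t$ is an angle $\theta$ at which $f=0$ for $\vec{v}=\vec{v}_r(t)$. Its thrust is $T=\vec{F}\cdot\vi$. The set of these orientations is denoted by $\Theta(t)$.
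\end{definition}

Fix $t$ and $\vec{v}=\vec{v}_r(t)$. Then $\alpha$ and $\theta$ differ by a constant, so we may regard $f$ as a function of $\alpha$. By~\eqref{eq:compj},
\begin{equation}
\label{eq:f}
\begin{split}
f(\alpha)={}&a\cos\alpha+b\sin\alpha\\
&-q\left[c_L(\alpha)\cos(\alpha+\delta)+c_D(\alpha)\sin(\alpha+\delta)\right],
\end{split}
\end{equation}
where $a$ and $b$ are the values of $\vec{F}_{gr}\cdot\vj$ and $-\vec{F}_{gr}\cdot\vi$ at $\alpha=0$. The problem is to find zeros of~\eqref{eq:f} for arbitrary $a$, $b$ and $q\geq0$.

\section{Existence of the equilibrium orientation}
\label{sec:existence}

\begin{theorem}
\label{th:existence}
Let $c_L$ and $c_D$ be continuous. In each of the following cases, $\Theta(t)$ has at least two elements for every differentiable reference velocity and every $t$.
\begin{enumerate}
\item[i)] The shape is symmetric and the thrust is axial, i.e.\ $\sin\delta=0$.
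\item[ii)] The shape is symmetric, $\delta$ is arbitrary, $c_D(\pi)>c_D(0)$, and some $\alpha_s\in(0,\pi/2)$ satisfies
\begin{equation}
\label{eq:stall}
c_L(\alpha_s)>0,\qquad
\tan\alpha_s\leq\frac{c_D(\alpha_s)-c_D(\pi)}{c_L(\alpha_s)}.
\end{equation}
\item[iii)] The shape is bisymmetric and $\delta$ is arbitrary.
\end{enumerate}
In case iii), some element of $\Theta(t)$ has thrust $T\geq0$.
\end{theorem}

See the Appendix for the proof. Items i) and iii) contain~\cite[Theorem~1]{pucci16}. Item ii) has the hypotheses of~\cite[Theorem~2]{pucci16}, which asserts one equilibrium orientation. The number two cannot be raised, since hovering in still air admits exactly two.

The hypotheses of item ii) are what we call the stall condition. In terms of the function
\[
\Delta(s):=\left[c_D(s)-c_D(\pi)\right]\cos s-c_L(s)\sin s,
\]
they give $\Delta(0)<0\leq\Delta(\alpha_s)$. The identity behind items i) and ii) is
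\begin{equation}
\label{eq:key}
\frac{f(s)+f(-s)}{2}+f(\pi)\cos s=-q\sin(\delta)\,\Delta(s).
\end{equation}
If $f$ had fewer than two zeros, the left side would keep one strict sign for $0\leq s<\pi/2$. In cases i) and ii), the right side does not.

The same method determines exactly when an equilibrium exists for all thrust directions. The next statement is a complement and is not used to prove Theorem~\ref{th:existence}.

\begin{proposition}
\label{prop:sharp}
Consider a symmetric shape with continuous coefficients, and let $r(\alpha):=c_D(\alpha)-c_L(\alpha)\tan\alpha$. The following are equivalent.
\begin{enumerate}
\item[a)] $\Theta(t)$ is nonempty for all $\delta$, $\vec{v}_r$ and $t$.
\item[b)] $\Theta(t)$ has at least two elements for all $\delta$, $\vec{v}_r$ and $t$.
\item[c)] Either $c_L(\pi/2)=0$, or $r(s)=r(u)$ for some angles $0\leq s<\pi/2<u\leq\pi$.
\end{enumerate}
\end{proposition}

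The proof, in the Appendix, extends the counterexample of~\cite[Lemma~1]{pucci16} to every symmetric shape that violates c).

\section{Local uniqueness and spherical equivalency}
\label{sec:local}

Following~\cite{pucci16}, define
\begin{gather*}
\lambda:=c_L'(\alpha)\cos(\alpha+\delta)+c_D'(\alpha)\sin(\alpha+\delta),\\
\vec{F}_p:=\vec{F}+q\lambda\vi,\qquad T_p:=T+q\lambda .
\end{gather*}
System~\eqref{eq:error} then reads
\begin{equation}
\label{eq:transformed}
m\dot{\vec{e}}_v=\vec{F}_p-T_p\vi,\qquad \dot\theta=\omega .
\end{equation}
In~\cite{pucci16}, $\vec{F}_p$ is obtained from $\vec{F}$ by replacing $c_L$ with $c_L-\lambda\sin(\alpha+\delta)$ and $c_D$ with $c_D+\lambda\cos(\alpha+\delta)$. By~\eqref{eq:comp}, the two definitions agree.

\begin{theorem}
\label{th:local}
Let $c_L$ and $c_D$ be twice differentiable. Let $\theta_0\in\Theta(t_0)$, and suppose that $\vec{F}_p\neq0$ at this equilibrium.
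\begin{enumerate}
\item[i)] At this equilibrium, $\partial_\theta(\vec{F}_p/|\vec{F}_p|)=0$.
\item[ii)] The angle $\theta_0$ is isolated in $\Theta(t_0)$. If $\vec{a}_r$ and $\vec{v}_w$ are differentiable, the equilibria near $(t_0,\theta_0)$ form the graph of a differentiable function $\theta_e(t)$.
\item[iii)] In that case, the linearization of~\eqref{eq:transformed} along $(0,\theta_e(t))$, with inputs $(T_p,\omega)$, is controllable on every interval $[t_1,t_2]$, $t_1<t_2$, over which this branch continues with $\vec{F}_p\neq0$. This includes all intervals close enough to $t_0$.
\end{enumerate}
\end{theorem}

This is~\cite[Theorem~3]{pucci16}. The Appendix derives it from the formula
\begin{equation}
\label{eq:support}
\vec{F}_p=f\vj-f'\vi .
\end{equation}
Geometrically, $\vec{F}_p$ traces the envelope of the lines $\{\vec{x}:\vec{x}\cdot\vj=f\}$ as the vehicle turns. This curve is called the hedgehog with support function $f$~\cite{llr}. No result on such curves is needed.

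\begin{remark}
Items ii) and iii) make explicit two conventions that~\cite{pucci16} uses when it applies the implicit function theorem: the data are differentiable in time, and $\theta_e$ does not jump between branches. Without them, differentiability can fail even for a sphere, whose equilibria are the directions of $\pm\vec{F}$.
\end{remark}

\section{Conclusions}

For symmetric shapes, a positive combination of three values of the normal force eliminates the load. This proves the existence of two equilibrium orientations under either axial thrust or the stall condition. The same scalar function, read as a support function, accounts for the local spherical equivalency. As in~\cite{pucci16}, the existence results concern the planar force balance at each instant. They do not provide an orientation that is continuous over a whole maneuver, and they guarantee a nonnegative thrust only for bisymmetric shapes.

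\section*{Appendix}

\section*{Proof of Theorem~\ref{th:existence}}

\subsection*{Proof of the items i) and ii)}
Since $c_D$ is even and $c_L$ is odd, the even part $E(s):=\frac12[f(s)+f(-s)]$ of~\eqref{eq:f} is
\begin{equation}
\label{eq:even}
E(s)=a\cos s-q\sin(\delta)\left[c_D(s)\cos s-c_L(s)\sin s\right].
\end{equation}
In particular, $f(\pi)=E(\pi)=-a+q\sin(\delta)c_D(\pi)$. Adding $f(\pi)\cos s$ to~\eqref{eq:even} cancels $a$ and gives~\eqref{eq:key}.

Suppose that $f$ has at most one zero. A circle with at most one point removed is connected, so $f$ has one strict sign away from that zero. Every combination of values of $f$, with positive weights and involving at least two distinct angles, has this same strict sign.

For $0\leq s<\pi/2$, the left side of~\eqref{eq:key} is such a combination. Hence $\sin\delta\neq0$, and $\Delta$ has one strict sign on $[0,\pi/2)$. The first conclusion contradicts i). The second contradicts ii), because $\Delta(0)=c_D(0)-c_D(\pi)<0$, while multiplying the second inequality in~\eqref{eq:stall} by $c_L(\alpha_s)\cos\alpha_s>0$ gives $\Delta(\alpha_s)\geq0$. \hfill$\square$

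\subsection*{Proof of the item iii)}
Here we keep the argument of~\cite{pucci16}. A half turn leaves $\vec{F}$ unchanged and reverses $\vi$ and $\vj$. It therefore reverses the signs of $f$ and of $\vec{F}\cdot\vi$. By continuity $f$ has a zero, and the opposite orientation is another. Their thrusts are opposite, so one is nonnegative. \hfill$\square$

\section*{Proof of Proposition~\ref{prop:sharp}}

Assume c). By~\eqref{eq:even},
\begin{gather*}
E(\pi/2)=q\sin(\delta)\,c_L(\pi/2),\\
\frac{E(s)}{\cos s}+\frac{E(u)}{|\cos u|}=q\sin(\delta)\left[r(u)-r(s)\right]
\end{gather*}
for $0\leq s<\pi/2<u\leq\pi$. Each left side is a positive combination of values of $f$ at two or more distinct angles, and c) makes one of them vanish. As in the preceding proof, $f$ must have at least two zeros. This gives b), which implies a).

Now assume that c) fails. Then $|r|\to\infty$ at $\pi/2$, so the sets $r([0,\pi/2))$ and $r((\pi/2,\pi])$ are closed. They are also nonempty and disjoint. Since $\mathbb{R}$ is connected, some number $a_0$ belongs to neither.

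Take $\delta=\pi/2$. At a given instant, $\vec{v}_r$ and $\vec{a}_r$ can be prescribed independently, so we may arrange $q=1$, $a=a_0$ and $b=0$. Then~\eqref{eq:f} gives
\[
f(\alpha)=\left[a_0-r(\alpha)\right]\cos\alpha\qquad(\alpha\neq\pm\pi/2)
\]
and $f(\pm\pi/2)=c_L(\pi/2)\neq0$. As $r$ is even, $f$ has no zero, and a) fails. \hfill$\square$

\section*{Proof of Theorem~\ref{th:local}}

At fixed velocity, differentiating~\eqref{eq:Fa} in $\theta$ replaces $c_L,c_D$ by $c_L',c_D'$. Thus~\eqref{eq:compj} gives $(\partial_\theta\vec{F})\cdot\vj=-q\lambda$, and
\begin{equation}
\label{eq:fprime}
f'=(\partial_\theta\vec{F})\cdot\vj-\vec{F}\cdot\vi=-\vec{F}_p\cdot\vi .
\end{equation}
Together with $\vec{F}_p\cdot\vj=f$, this proves~\eqref{eq:support}. At an equilibrium we have $\vec{F}_p=-f'\vi$, so the hypothesis $\vec{F}_p\neq0$ means that $f'\neq0$.

\subsection*{Proof of the item i)}
Differentiating~\eqref{eq:support} gives $\partial_\theta\vec{F}_p=-(f+f'')\vi$. At the equilibrium this is a multiple of the nonzero vector $\vec{F}_p$, so $\vec{F}_p/|\vec{F}_p|$ has zero derivative.

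\subsection*{Proof of the item ii)}
A zero of $f$ with $f'\neq0$ is isolated. Moreover, $f$ is a $C^1$ function of $(\theta,\vec{v}_a,\vec{F}_{gr})$. This holds also at $\vec{v}_a=0$, because $\vec{F}_a=O(|\vec{v}_a|^2)$ and its first derivatives are $O(|\vec{v}_a|)$, uniformly in $\theta$. By the implicit function theorem, the nearby zeros form the graph of a $C^1$ function of $(\vec{v}_a,\vec{F}_{gr})$. Both arguments are differentiable in time along the reference, hence so is $\theta_e$.

\subsection*{Proof of the item iii)}
We use the standard Gramian criterion in its adjoint form~\cite[Sec.~3.5]{sontag}. A system $\dot z=A(t)z+B(t)u$ with continuous coefficients can be steered between any two states on $[t_1,t_2]$ if and only if $p\equiv0$ is the only solution of $\dot p=-A^\top p$ with $B^\top p\equiv0$ on that interval.

The difference $T_p-T=q\lambda$ is differentiable in the state, including at $\vec{v}_a=0$, where it is $O(|\vec{v}_a|^2)$. The linearizations of~\eqref{eq:error} and~\eqref{eq:transformed} therefore differ by a state feedback and have the same state trajectories. The linearization of~\eqref{eq:error} has continuous coefficients. With $(\vec{x},\varphi)$ the variation of $(m\vec{e}_v,\theta)$, it is
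\[
\dot{\vec{x}}=\tfrac1m(\partial_{\vec{v}}\vec{F})\vec{x}+\varphi\vec{d}-u_1\vi,\qquad \dot\varphi=u_2,
\]
where $\vec{d}:=\partial_\theta\vec{F}-T\vj$ and $T=\vec{F}\cdot\vi$. By~\eqref{eq:fprime}, $\vec{d}\cdot\vj=f'\neq0$, so $\vi$ and $\vec{d}$ span the plane.

For an adjoint solution $p=(\vec{y},\eta)$, the condition $B^\top p\equiv0$ says that $\vec{y}\cdot\vi\equiv0$ and $\eta\equiv0$. The adjoint equation $\dot\eta=-\vec{y}\cdot\vec{d}$ then gives $\vec{y}\cdot\vec{d}\equiv0$. Hence $\vec{y}\equiv0$, and the criterion is met. \hfill$\square$

\end{document}
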